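# The Optimal Rank for Convex Optimization over the Max-Norm Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a convex function of bounded curvature can be minimized by a matrix of rank $r$ over the max-norm ball, and over the positive semidefinite matrices of bounded or unit diagonal. In the worst case over all dimensions, the error is
$$(1+o(1))\,G_f/r+\Theta(C_f/r)\qquad(r\to\infty),$$
where $C_f$ is the Frank-Wolfe curvature constant and $G_f$ is the size of the gradient at the optimum. For linear objectives, our lower bound shows that the rank-$r$ Grothendieck constant is $1+1/r+o(1/r)$.

On the algorithmic side, we give a randomized Frank-Wolfe method whose $k$-th iterate has rank at most $k+1$ and expected error $O((C_f+G_f)/k)$. For twice continuously differentiable objectives, we also show that every local minimizer over width-$r$ factorizations with unit rows has duality gap at most $(2G_f+65C_f)/(r-1)$. The factor $2$ is asymptotically sharp.

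## 1. Introduction

We study low-rank approximate solutions of
$$\min_{X\in\mathcal D} f(X),\tag{1}$$
where $f$ is convex and continuously differentiable, and $\mathcal D$ is one of the matrix domains
$$\mathcal B=\{X\in\mathbb R^{m\times n}:\|X\|_{\max}\le1\},\quad \mathcal P=\{X\succeq0:X_{ii}\le1\},\quad \mathcal E=\{X\succeq0:X_{ii}=1\}.$$
Here $\|X\|_{\max}:=\min_{X=UV^T}\|U\|_{2,\infty}\|V\|_{2,\infty}$ is the *max-norm*, and $\|U\|_{2,\infty}$ is the largest Euclidean length of a row of $U$. The set $\mathcal E$ is called the *elliptope*.

Jaggi (2013) developed a framework for Frank-Wolfe methods over matrix factorizations, in which each step adds one factorized atom. On the trace-norm ball the atoms have rank one. Accuracy $\varepsilon$ is then reached at rank $O(1/\varepsilon)$, which is optimal. The same paper gives convergence guarantees for $\mathcal B$ and $\mathcal P$, but there an atom is the solution of a semidefinite program, and the factors for $\mathcal B$ have width $m+n$. Using few atoms therefore gives no control of the rank. We ask how far the rank can be reduced on these domains.

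**Contributions.** We show that rank $\Theta((C_f+G_f)/\varepsilon)$ is sufficient and, in the worst case, necessary. The upper bound has no dependence on the dimension, not even a logarithmic one. It is attained in expectation by a Frank-Wolfe variant that mixes a random sketch of each atom into the existing columns of the factorization (Theorem 2).

We also find the exact leading coefficient of $G_f/r$. It is $1$ for the best rank-$r$ solution (Theorem 4) and $2$ for the worst local minimizer of the factorized problem (Theorem 6). We determine the coefficient of $C_f/r$ only up to an absolute factor, and we do not reduce the cost of the linear subproblems.

**History and Related Work.** Earlier dimension-free results for these domains concern *linear* objectives. Briët, Oliveira and Vallentin (2010; 2014) round to rank $r$ by Gaussian projection and normalization. Their analysis gives $K_G(r)\le1+1/r+O(r^{-2})$ for the rank-$r$ Grothendieck constant. The best asymptotic lower bound known to us is $1+1/(2r)-O(r^{-2})$ (Briët, Buhrman & Toner, 2011). We close this gap with the operator that Davie (1984) and Reeds (1991) introduced for the classical constants.

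Mei et al. (2017) bound the error of local optima of the factorization of Burer & Monteiro (2003), again for linear objectives. We use their test directions to treat convex ones. Spurious local minima were constructed by O'Carroll et al. (2022), and factorized max-norm solvers were studied by Lee et al. (2010).

For *nonlinear* objectives, the best dimension-free bound that we can extract from earlier work is $O(1/\varepsilon^2)$. It follows by rounding the $k$-th Frank-Wolfe atom to rank $O(k)$. Rank reduction of Johnson-Lindenstrauss type (So et al., 2008) also has a quadratic dependence on $1/\varepsilon$, together with a logarithm of the number of constraints.

Shinde et al. (2021) represent Frank-Wolfe iterates by Gaussian samples to save memory. Our update has the same form as theirs, but the normalized samples themselves become the next iterate.

## 2. Curvature, Slope and the Elliptope

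Write $\Delta(Y,X):=f(Y)-f(X)-\langle\nabla f(X),Y-X\rangle$. As in Jaggi (2013), the *curvature constant* and the *duality gap* are
$$C_f:=\sup_{X,S\in\mathcal D,\ \gamma\in(0,1]}\frac{2}{\gamma^2}\Delta\big(X+\gamma(S-X),X\big),\qquad g(X):=\max_{S\in\mathcal D}\langle\nabla f(X),X-S\rangle .$$
We assume $C_f<\infty$ and fix a minimizer $X^*$ of (1). Convexity gives $g(X)\ge f(X)-f(X^*)$.

**The Slope.** Even a linear function may need a high-rank minimizer, so we need a second parameter:
$$w(A):=\tfrac12\max_{S,S'\in\mathcal D}\langle A,S-S'\rangle,\qquad G_f:=w(\nabla f(X^*)).$$
On $\mathcal B$, the function $w$ is the dual of the max-norm. Throughout, $c$ denotes a positive absolute constant whose value may change between occurrences, and $|\cdot|$ is the Euclidean length.

**Reduction to the Elliptope.** Taking the upper right block maps the elliptope of order $m+n$ onto $\mathcal B$. For surjectivity, pad the rows of $U$ and of $V$ to unit length, using one new coordinate for each factor.

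Similarly, $X\mapsto JXJ^T$ with $J=\frac12[I\ \ I]$ maps the elliptope of order $2n$ onto $\mathcal P$. Indeed, a row $u$ of a factor is the average of the unit vectors $(u,\pm\sqrt{1-|u|^2})$.

Neither map increases rank. Composing $f$ with a surjective linear map preserves $C_f$, $G_f$ and $g$. It therefore suffices to prove all upper bounds on $\mathcal E$, whose order we denote by $N$.

## 3. A Frank-Wolfe Algorithm of Optimal Rank

**Normalizing the Rows.** Fix a $C^\infty$ function $\theta:\mathbb R\to[0,\pi/2]$ that equals $\pi/2$ on $(-\infty,\frac14]$ and $0$ on $[\frac12,\infty)$. For $a\in\mathbb R^r$ define the unit vector
$$\psi(a):=\Big(\cos\theta(|a|^2)\,\frac a{|a|},\ \ \sin\theta(|a|^2)\Big)\in\mathbb R^{r+1},\qquad\psi(0):=(0,1).$$
Unless $a$ is short, this is ordinary normalization. The additional coordinate removes the singularity at the origin. Let $\Psi$ apply $\psi$ to each row of a matrix.

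> **Algorithm 1** Frank-Wolfe with Sketched Atoms, for Quality $\delta\ge0$
>
> Let $Z^{(0)}\in\mathbb R^{N\times1}$ be the all-ones vector. For $k=0,1,\dots$:
>
> 1. Let $X^{(k)}:=Z^{(k)}Z^{(k)T}$ and $\gamma:=\frac2{k+2}$.
> 2. Find $S=VV^T\in\mathcal E$ minimizing $\langle S,\nabla f(X^{(k)})\rangle$ up to an additive error $\frac12\delta\gamma(C_f+G_f)$.
> 3. Draw a fresh standard Gaussian matrix $\Omega$ with $k+1$ columns.
> 4. Update $Z^{(k+1)}:=\Psi\Big(\sqrt{1-\gamma}\,Z^{(k)}+\sqrt{\tfrac{\gamma}{k+1}}\,V\Omega\Big)$.

The factor gains one column per step, whatever the rank of $S$. The next lemma compares this update with the usual convex combination.

**Lemma 1** (Cost of Sketching). *Let $Z\in\mathbb R^{N\times r}$ and $V\in\mathbb R^{N\times d}$ have unit rows, let $\gamma\in[0,1]$, and let $\Omega\in\mathbb R^{d\times r}$ be standard Gaussian. Then $Z_+:=\Psi(\sqrt{1-\gamma}\,Z+\sqrt{\gamma/r}\,V\Omega)$ satisfies*
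$$\mathbb E f(Z_+Z_+^T)\le f\big((1-\gamma)ZZ^T+\gamma VV^T\big)+c\,(C_f+G_f)\,\frac\gamma r .$$

The proof is in Appendix A. When $N$ is large, the sketch may distort some rows badly, so we cannot rely on the two matrices being close in max-norm. Instead we join them by a Gaussian interpolation. The derivative along it is a sum of Hessian values, which the little Grothendieck inequality bounds independently of $N$.

**Convergence in Primal Error and Duality Gap.** In step $k$ we have $\gamma/r\le\gamma^2$. The cost of sketching thus has the same order as the curvature term in the standard analysis.

**Theorem 2** (Primal-Dual Convergence). *For each $K\ge1$, the iterate $X^{(K)}$ of Algorithm 1 is feasible and has rank at most $K+1$. Moreover,*
$$\mathbb E f(X^{(K)})-f(X^*)\le\frac{c(1+\delta)(C_f+G_f)}{K+2},\qquad \min_{1\le k\le K}\mathbb E\,g(X^{(k)})\le\frac{c(1+\delta)(C_f+G_f)}{K+2}.$$

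**Rounding a Given Solution.** The case $\gamma=1$ is a rounding scheme that needs no access to $f$. For it we can identify the leading constant of the slope term.

**Theorem 3** (Rounding). *Let $X=VV^T\in\mathcal E$, let $\Omega$ be standard Gaussian with $r$ columns, and let $\hat Z:=\Psi(V\Omega/\sqrt r)$. Then $\hat X:=\hat Z\hat Z^T\in\mathcal E$ has rank at most $r+1$, and*
$$\mathbb E f(\hat X)\le f(X)+\Big(1+\frac cr\Big)\frac{w(\nabla f(X))}{r}+\frac{c\,C_f}{r}.$$

Both theorems are proved in Appendix B.

## 4. Optimality in Terms of Rank

Fix one of the families $\mathcal B$, $\mathcal P$ or $\mathcal E$. Let $e_r(C,G)$ be the supremum of
$$\min_{X\in\mathcal D,\ \operatorname{rank}X\le r}f(X)-f(X^*)$$
over all dimensions and all problems (1) with $C_f\le C$ and $G_f\le G$.

**Theorem 4** (Rank versus Accuracy). *For each of the three families, all $C,G\ge0$ and all $r\ge2$,*
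$$\Big(1-c\sqrt{\tfrac{\log r}{r}}\Big)\frac Gr+\frac{C}{32\,r}\ \le\ e_r(C,G)\ \le\ \Big(1+\frac cr\Big)\frac Gr+\frac{c\,C}{r}.$$

The upper bound is Theorem 3, applied at $X^*$ with $r-1$ columns. The lower bound is proved in Appendix C, using matrices whose size grows with $r$. Since the gap dominates the primal error, both rates in Theorem 2 are optimal for their rank, up to a constant factor.

Theorem 4 also shows that the algorithms of Jaggi (2013) have to be modified. For a linear objective, all four of them reach an exact minimizer in the first step, and exact minimizers can require arbitrarily large rank.

**The Grothendieck Constant of Rank $r$.** Let $K_G(r)$ be the smallest $K$ such that, for all real matrices $A$,
$$\max_{X\in\mathcal B}\langle A,X\rangle\le K\max_{u_i,v_j\in\mathbb R^r,\ |u_i|=|v_j|=1}\ \sum_{i,j}A_{ij}\langle u_i,v_j\rangle .$$
The classical real Grothendieck constant is $K_G(1)$.

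**Corollary 5** (see Appendix C). *As $r\to\infty$,*
$$K_G(r)=1+\frac1r+O\big(r^{-3/2}\sqrt{\log r}\big).$$

## 5. Optimizing over Factorizations

**Local Minima.** A common alternative to Frank-Wolfe methods is to solve the non-convex problem
$$\min\{f(ZZ^T):Z\in\mathbb R^{N\times r}\text{ has unit rows}\}.\tag2$$
For $\mathcal B$, this means minimizing $f(UV^T)$ over factors with unit rows. Local search already achieves the optimal order in $r$, but it can lose a factor of two in the slope term.

**Theorem 6** (Local Minima). *Let $r\ge2$, and let $f$ be convex and twice continuously differentiable on a neighborhood of $\mathcal E$.*

*(a) Every second-order stationary point $Z$ of (2), and so every local minimizer, satisfies*
$$g(ZZ^T)\le\frac{2G_f+65\,C_f}{r-1}.$$

*(b) For every $\eta>0$ there are a nonzero linear objective on $\mathcal B$ and a local minimizer of (2) whose primal error is at least $(2-\eta)G_f/(r+1)$.*

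For linear $f$, part (a) is the bound of Mei et al. (2017). The proof is in Appendix D.

**Other Factorized Domains.** The upper bound of Theorem 4 holds for every domain $\{X\succeq0:\operatorname{diag}X\in\mathcal K\}$ with $\mathcal K\subseteq\mathbb R^N_{\ge0}$ compact and convex, and for its image under taking an off-diagonal block. This covers the weighted trace-norm balls as well as the max-norm ball.

To see this, write $X^*=DYD$ with $D$ diagonal and $Y\in\mathcal E$. The map $Y'\mapsto DY'D$ sends $\mathcal E$ into the domain and does not increase rank. Composing $f$ with it does not increase $C_f$ or $G_f$.

Some restriction on the factor sets is necessary. On the operator-norm ball in $\mathbb R^{n\times n}$, the function $-\operatorname{Tr}(X)/n$ has $C_f=0$ and $G_f=1$, yet its best error at rank $r\le n$ is $1-r/n$.

## A. The Cost of Sketching

**Variation of the Gradient.** On $\mathcal D$ we have $0\le\Delta\le C_f/2$. Hence
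$$\langle\nabla f(X)-\nabla f(Y),S-S'\rangle=\Delta(S,Y)-\Delta(S',Y)-\Delta(S,X)+\Delta(S',X)\le C_f$$
for all feasible $X,Y,S,S'$. It follows that
$$\bar G:=\max_{X\in\mathcal D}w(\nabla f(X))\le G_f+C_f/2.\tag3$$

**Two Tools.** We write $U_a$ for the $a$-th column of $U$, and $\circ$ for the entrywise product, which preserves positive semidefiniteness. Factorizing a matrix $P\succeq0$ shows that
$$\big\|(x_iy_jP_{ij})_{ij}\big\|_{\max}\le\max_i|x_i|\sqrt{P_{ii}}\cdot\max_j|y_j|\sqrt{P_{jj}}.\tag4$$
The *little Grothendieck inequality* (see Rietz, 1974; Nesterov, 1998) states that every positive semidefinite quadratic form $h$ on $\mathbb R^N$ satisfies
$$\sum_a h(U_a)\le\frac\pi2\,\|U\|_{2,\infty}^2\max_{\|x\|_\infty\le1}h(x).\tag5$$

For a square matrix $M$, let $M^\sharp$ be $(M+M^T)/2$ with its diagonal set to zero.

**Lemma 7.** *Let $f$ be convex and $C^2$ near $\mathcal E$ in its affine hull. Fix $Y\in\mathcal E$ and put $H(M):=\nabla^2f(Y)[M^\sharp,M^\sharp]$. For all $M\in\mathbb R^{N\times N}$ and all matrices $U,A$ with $N$ rows:*

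*(i) $|\langle\nabla f(Y),M^\sharp\rangle|\le2\bar G\|M\|_{\max}$ and $H(M)\le4C_f\|M\|_{\max}^2$.*

*(ii) $\sum_{a,l}H(U_aA_l^T)\le\pi^2C_f\|U\|_{2,\infty}^2\|A\|_{2,\infty}^2$.*

*(iii) $\sum_aH(\operatorname{diag}(U_a)M)\le2\pi C_f\|U\|_{2,\infty}^2\|M\|_{\max}^2$.*

*Proof.* (i) By scaling, let $M=LR^T$ with all rows of $L$ and $R$ of length at most one. The symmetric part of $M$ is $P_+P_+^T-P_-P_-^T$, where $P_\pm=(L\pm R)/2$. Raising the diagonals of these two Gram matrices to one gives $S,S'\in\mathcal E$ with $M^\sharp=S-S'$. This proves the first bound.

Letting $\gamma\to0$ in the definition of $C_f$ gives $\nabla^2f(Y)[S-Y,S-Y]\le C_f$, and likewise for $S'$. The triangle inequality for the Hessian seminorm gives the second bound.

(ii) For $\|y\|_\infty\le1$, the form $x\mapsto H(xy^T)$ is at most $4C_f$ on the cube. By (5), the form $y\mapsto\sum_aH(U_ay^T)$ is therefore at most $2\pi C_f\|U\|_{2,\infty}^2$ on the cube. Apply (5) again to this form.

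(iii) Apply (5) to $x\mapsto H(\operatorname{diag}(x)M)$, which is at most $4C_f\|M\|_{\max}^2$ on the cube. ∎

**Normalization as a Map of Gram Matrices.** Let $\varphi(q):=\cos\theta(q)/\sqrt q$, extended by zero for $q\le\frac14$, and let $\chi(q):=\sin\theta(q)$. Define
$$\nu(Q)_{ij}:=\varphi(Q_{ii})\varphi(Q_{jj})Q_{ij}+\chi(Q_{ii})\chi(Q_{jj}).$$
This map is smooth and its values have unit diagonal. It fixes every point of $\mathcal E$, and $\nu(AA^T)=\Psi(A)\Psi(A)^T$. Since $\varphi(q)=q^{-1/2}$ and $\chi(q)=0$ for $q\ge\frac12$, we have
$$|\varphi^{(p)}(q)|\le c(1+q)^{-1/2-p},\qquad|\chi^{(p)}(q)|\le c(1+q)^{-p}\qquad(q\ge0,\ p=0,1,2).\tag6$$

**Lemma 8.** *Let $f$ be as in Lemma 7, and let $F(Q):=f(\nu(Q))$. Suppose that $V$ has unit rows and $Q\succeq AA^T$. Then the matrices $B^{al}:=V_aA_l^T+A_lV_a^T$ satisfy*
$$\sum_{a,l}\nabla^2F(Q)[B^{al},B^{al}]\le c\,(C_f+\bar G).$$

*Proof.* Put $Y=\nu(Q)$, $S=VV^T$, $R=AA^T$ and $\rho_i=\sqrt{1+Q_{ii}}$, so that $R_{ii}\le\rho_i^2$. We write $\varphi_i,\varphi_i',\chi_i,\dots$ for values at $Q_{ii}$, and $\Phi=\operatorname{diag}(\varphi_i)$. For $B=B^{al}$, let $b_i=B_{ii}=2V_{ia}A_{il}$. The chain rule gives
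$$\nabla^2F(Q)[B,B]=\nabla^2f(Y)\big[\nu'[B],\nu'[B]\big]+\big\langle\nabla f(Y),\nu''[B,B]\big\rangle .$$
Both derivatives of $\nu$ are symmetric with zero diagonal.

*The first term.* Differentiating once,
$$\nu'[B]=2\Big((\Phi V_a)(\Phi A_l)^T+\operatorname{diag}(b_i/\rho_i)\,K\Big)^\sharp,\qquad K_{ij}:=\rho_i\big(\varphi_i'\varphi_jQ_{ij}+\chi_i'\chi_j\big).$$
By (6), the rows of $\Phi V$ and $\Phi A$ have length at most $c$. By (4) and (6), $\|K\|_{\max}\le c$. Also $\sum_{a,l}(b_i/\rho_i)^2=4R_{ii}/\rho_i^2\le4$ for each $i$. Using $H(M+M')\le2H(M)+2H(M')$ and Lemma 7(ii) and (iii), the first terms sum to at most $cC_f$.

*The second term.* Differentiating twice gives $\nu''[B,B]=2M^\sharp$, where
$$M_{ij}=2b_i\varphi_i'\varphi_jB_{ij}+b_i^2\big(\varphi_i''\varphi_jQ_{ij}+\chi_i''\chi_j\big)+b_ib_j\big(\varphi_i'\varphi_j'Q_{ij}+\chi_i'\chi_j'\big).$$
We have $\sum_{a,l}b_iB_{ij}=2(R_{ij}+R_{ii}S_{ij})$ and $\sum_{a,l}b_ib_j=4S_{ij}R_{ij}$. Thus $\frac14\sum_{a,l}M$ is the sum of the six matrices $(x_iy_jP_{ij})$ listed below. The last two columns give upper bounds from (6), up to a factor $c$.

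| $x_i$ | $y_j$ | $P$ | $\lvert x_i\rvert\sqrt{P_{ii}}$ | $\lvert y_j\rvert\sqrt{P_{jj}}$ |
|---|---|---|---|---|
| $\varphi_i'$ | $\varphi_j$ | $R$ | $\rho_i^{-2}$ | $1$ |
| $R_{ii}\varphi_i'$ | $\varphi_j$ | $S$ | $\rho_i^{-1}$ | $\rho_j^{-1}$ |
| $R_{ii}\varphi_i''$ | $\varphi_j$ | $Q$ | $\rho_i^{-2}$ | $1$ |
| $R_{ii}\chi_i''$ | $\chi_j$ | $\mathbf 1\mathbf 1^T$ | $\rho_i^{-2}$ | $1$ |
| $\varphi_i'$ | $\varphi_j'$ | $S\circ R\circ Q$ | $\rho_i^{-1}$ | $\rho_j^{-1}$ |
| $\chi_i'$ | $\chi_j'$ | $S\circ R$ | $\rho_i^{-1}$ | $\rho_j^{-1}$ |

As $\rho_i\ge1$, inequality (4) gives $\|\sum_{a,l}M\|_{\max}\le c$. By Lemma 7(i), the second terms sum to at most $c\bar G$. ∎

*Proof of Lemma 1.* By (3), it suffices to prove the bound with $\bar G$ in place of $G_f$.

We may assume that $f$ is smooth. Otherwise, replace it by $f_\eta(X):=\mathbb Ef((1-\eta)X+\eta\Xi)$, where $\Xi$ has a smooth density with compact support in the relative interior of $\mathcal E$. This function is convex and smooth on a relative neighborhood of $\mathcal E$. Each map $X\mapsto(1-\eta)X+\eta\Xi$ sends $\mathcal E$ into itself, so neither $C_f$ nor $\bar G$ increases. Finally, $f_\eta\to f$ uniformly on $\mathcal E$ as $\eta\to0$.

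Let $S=VV^T$, and for $0\le t\le\gamma$ define
$$A(t):=\sqrt{1-\gamma}\,Z+\sqrt{t/r}\,V\Omega,\qquad u(t,A):=F\big(AA^T+(\gamma-t)S\big).$$
The derivatives of $u$ grow at most polynomially in $A$. Gaussian integration by parts therefore gives, for $0<t<\gamma$,
$$\frac d{dt}\mathbb E\,u(t,A(t))=\mathbb E\Big[\partial_tu+\frac1{2r}\sum_{a,l}\partial^2_{al}u\Big],$$
where $\partial_{al}$ differentiates with respect to $A$ in the direction $V_ae_l^T$. Here
$$\partial_tu=-\langle\nabla F,S\rangle,\qquad\partial_{al}^2u=\nabla^2F[B^{al},B^{al}]+2\langle\nabla F,V_aV_a^T\rangle .$$
The gradient terms cancel, because $\sum_{a,l}V_aV_a^T=rS$. By Lemma 8, the derivative is at most $c(C_f+\bar G)/r$.

At $t=0$ the argument of $F$ is $(1-\gamma)ZZ^T+\gamma S\in\mathcal E$, where $F=f$. At $t=\gamma$ we have $u=f(Z_+Z_+^T)$. Integrating over $t$ proves the lemma. ∎

## B. Convergence and Rounding

*Proof of Theorem 2.* The matrix $Z^{(k)}$ has unit rows and $k+1$ columns, which gives feasibility and the rank bound.

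Write $h_k=\mathbb Ef(X^{(k)})-f(X^*)$, $g_k=\mathbb Eg(X^{(k)})$ and $\gamma_k=\frac2{k+2}$. Apply Lemma 1 conditionally on the past, with $r=k+1\ge1/\gamma_k$. Together with the definition of $C_f$ and the accuracy of the subproblem, this gives
$$h_{k+1}\le h_k-\gamma_kg_k+\gamma_k^2L,\qquad L:=\big(c+\tfrac{1+\delta}2\big)(C_f+G_f).\tag7$$

The rest is the standard Frank-Wolfe argument. Since $g_k\ge h_k$ and $\gamma_0=1$, we have $h_1\le L$. If $h_k\le\frac{4L}{k+2}$, then $h_{k+1}\le\frac{4L(k+1)}{(k+2)^2}\le\frac{4L}{k+3}$. This proves the primal bound.

Summing (7) over $\lceil K/2\rceil\le k\le K$ gives
$$\sum_k\gamma_kg_k\le h_{\lceil K/2\rceil}+L\sum_k\gamma_k^2\le\frac{16L}{K+2}.$$
On this range $\sum_k\gamma_k\ge\frac{K+1}{K+2}\ge\frac23$, so some $g_k$ is at most $24L/(K+2)$. ∎

**Gaussian Lengths.** Let $Y_r$ be the length of an $\mathcal N(0,I_r/r)$ vector, and let $\mu_r=\mathbb EY_r$. We will use
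$$\mu_r^2=1-\frac1{2r}+O(r^{-2}),\qquad\Pr[Y_r\le1-t]\le e^{-rt^2}\quad(t\ge0).\tag8$$
The first statement is Stirling's formula for $\mu_r=\sqrt{2/r}\,\Gamma(\frac{r+1}2)/\Gamma(\frac r2)$. The second follows from the Chernoff bound $\Pr[Y_r\le y]\le(y^2e^{1-y^2})^{r/2}$ for $0<y\le1$, together with $\log(1-t)\le-t-t^2/2$.

*Proof of Theorem 3.* The function $\Delta(\cdot,X)$ has curvature $C_f$, and it is minimized at $X$ with zero gradient. Lemma 1 with $\gamma=1$ gives $\mathbb E\Delta(\hat X,X)\le cC_f/r$.

For the remaining linear part we use the classical expansion argument (cf. Rietz, 1974; Briët et al., 2010). Rows $i$ and $j$ of $V\Omega$ are standard Gaussian vectors with correlation $X_{ij}$. Let $\beta_p$ be the squared norm of the degree-$p$ Hermite component of $x\mapsto\psi(x/\sqrt r)$. Then
$$\sum_{p\ge0}\beta_p=1,\qquad\mathbb E\hat X_{ij}=\sum_{p\ge0}\beta_pX_{ij}^p .$$
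Every entrywise power of $X$ lies in $\mathcal E$. Hence
$$\langle\nabla f(X),\mathbb E\hat X-X\rangle\le2(1-\beta_1)\,w(\nabla f(X)).$$
The function $x\mapsto(x/\sqrt r,0)$ has degree one and norm one. Taking the inner product with it gives
$$\sqrt{\beta_1}\ge\mathbb E\big[Y_r\cos\theta(Y_r^2)\big]\ge\mu_r-\Pr[Y_r^2<\tfrac12].$$
By (8), $2(1-\beta_1)\le1/r+c/r^2$. ∎

## C. Optimality of the Trade-Off between Rank and Accuracy

Let $L^2$ refer to the standard Gaussian measure on $\mathbb R^d$, with norm $\|\cdot\|$. Let $\Pi$ be the orthogonal projection onto the linear functions. Operators act coordinatewise on vector-valued functions. The Davie-Reeds operator is
$$T:=(1+\lambda)\Pi-\lambda I .$$
For $\lambda\in[0,1]$ it has norm one. The choice $\lambda=0$ gives the known loss of about $\frac1{2r}$ at rank $r$. We double this loss by letting $\lambda$ approach $1$ at a suitable speed:
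$$\tau:=2\sqrt{\frac{\log r}r},\qquad\lambda:=\frac{1-2\tau}{1+2\tau}.$$
We take $r\geq2$ large enough that $\tau\le\frac12$.

**Lemma 9.** *For every $d$ and all measurable maps $u,v$ from $\mathbb R^d$ to the unit ball of $\mathbb R^r$,*
$$\langle u,Tv\rangle\le1-\frac{1-c\tau}r .$$

*Proof.* Let $a=(u+v)/2$ and $b=(u-v)/2$, so that $|a|^2+|b|^2\le1$ pointwise. Then $\langle u,Tv\rangle=\langle a,Ta\rangle-\langle b,Tb\rangle$, where
$$\langle a,Ta\rangle=\|a\|^2-(1+\lambda)\|a-\Pi a\|^2,\qquad-\langle b,Tb\rangle\le\lambda\|b\|^2\le\lambda(1-\|a\|^2).$$
Since $1-\lambda=2\tau(1+\lambda)$, this gives
$$1-\langle u,Tv\rangle\ge(1+\lambda)\,\mathbb E\big[2\tau(1-|a|^2)+|a-\Pi a|^2\big].\tag9$$

Write $\Pi a(x)=Mx$, where $M\in\mathbb R^{r\times d}$ and $s:=\|M\|_F\le1$. Put $z=1-|Mx|$ and $\beta=1-|a(x)|\ge0$. The integrand in (9) is at least $2\tau\beta+(z-\beta)^2$. The minimum of this expression over $\beta\ge0$ is the convex function
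$$h(z):=z^2-(z-\tau)_+^2 .$$

The function $q\mapsto h(1-\sqrt q)$ is also convex. It consists of the convex pieces $2\tau(1-\sqrt q)-\tau^2$ and $(1-\sqrt q)^2$, which join with equal derivatives.

Now $|Mx|^2$ is distributed as $\sum_{l=1}^r\sigma_l^2\xi_l^2$, with independent standard Gaussians $\xi_l$ and $\sum_l\sigma_l^2=s^2$. Averaging over the cyclic shifts of the $\sigma_l$ and applying Jensen's inequality, we obtain
$$\mathbb Eh(z)\ge\mathbb Eh(1-sY_r).$$

*Case $s\le1-\tau/2$.* Here $\mathbb E[1-sY_r]\ge\tau/2$. By Jensen's inequality again, $\mathbb Eh(1-sY_r)\ge\tau^2/4\ge\frac1{2r}$.

*Case $s>1-\tau/2$.* We have $\mathbb E(1-sY_r)^2=1-2s\mu_r+s^2\ge1-\mu_r^2$. Moreover,
$$(1-sY_r-\tau)_+\le(1-Y_r-\tau/2)_+,$$
because $sY_r\ge Y_r-\tau/2$ when $Y_r\le1$, and the left side vanishes otherwise. By (8),
$$\mathbb E(1-Y_r-\tau/2)_+^2\le\int_0^\infty2t\,e^{-r(\tau/2+t)^2}dt\le\frac{e^{-r\tau^2/4}}r=\frac1{r^2}.$$

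In both cases $\mathbb Eh(z)\ge\frac1{2r}-\frac c{r^2}$. Substituting this and $1+\lambda=2/(1+2\tau)$ into (9) proves the lemma. ∎

**From Rank to Width.** Every $X\in\mathcal B$ of rank at most $r$ has a factorization whose rows lie in the unit ball of $\mathbb R^r$. Start from any factorization $X_{ij}=\langle u_i,v_j\rangle$ with rows of length at most one. Project the $u_i$ onto the span of the $v_j$, and then project the $v_j$ onto the span of the new $u_i$. Inner products are unchanged and lengths do not grow. Both families now span the same space, whose dimension is therefore $\operatorname{rank}X$.

**A Finite Instance.** The map $u(x)=x/|x|$ on $\mathbb R^d$ has $\|\Pi u\|\ge\mu_d$, so $\langle u,Tu\rangle\to1$ as $d\to\infty$. Take $d$ large and approximate $u$ in $L^2$. This gives a step function $\tilde u$ with values in the unit ball, constant on the cells of a finite partition $E_1,\dots,E_n$, such that $\langle\tilde u,T\tilde u\rangle\ge1-r^{-2}$.

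Define $A_{ij}:=\langle\mathbf 1_{E_i},T\mathbf 1_{E_j}\rangle$. The rows of any factorization $X=UV^T$ define step functions $u,v$ with $\langle A,X\rangle=\langle u,Tv\rangle$. Since $T$ has norm one, and by Lemma 9,
$$1-r^{-2}\le\max_{X\in\mathcal B}\langle A,X\rangle\le1,\qquad\max_{X\in\mathcal B,\ \operatorname{rank}X\le r}\langle A,X\rangle\le1-\frac{1-c\tau}r.\tag{10}$$

*Proof of the lower bound in Theorem 4.* Consider $\mathcal B$ for square matrices of order $n+2r$, with diagonal blocks $X_{[1]}$ and $X_{[2]}$ of orders $n$ and $2r$. Let
$$f(X):=-G\langle A,X_{[1]}\rangle+\frac C{32r^2}\,\|X_{[2]}-I\|_F^2 .$$
Entries of feasible matrices lie in $[-1,1]$. Two feasible blocks $X_{[2]}$ therefore have squared Frobenius distance at most $16r^2$, which gives $C_f\le C$.

A block-diagonal matrix whose blocks have max-norm at most one is feasible, so both summands can be minimized simultaneously. Hence $X^*_{[2]}=I$, and $G_f\le G$ by (10).

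If $X$ has rank at most $r$, so do both blocks. The first summand then exceeds its minimum by at least $G(1-c\tau)/r$, by (10). The second is at least $C/(32r)$, because $X_{[2]}$ has a kernel of dimension at least $r$.

For the finitely many $r$ with $\tau>\frac12$, omit the first summand and enlarge $c$. The bound passes to $\mathcal P$ and $\mathcal E$, since taking the upper right block maps each of them onto $\mathcal B$ without increasing rank. ∎

*Proof of Corollary 5.* By bilinearity, maximizing over unit vectors in $\mathbb R^r$ is the same as maximizing over the unit ball, and hence over all $X\in\mathcal B$ of rank at most $r$. Thus (10) gives $K_G(r)\ge1+(1-c\tau)/r$. Theorem 3 for linear $f$ recovers the known bound $K_G(r)\le1+1/r+O(r^{-2})$. ∎

## D. Local Minima of the Factorized Problem

*Proof of Theorem 6(a).* Let $z_i$ be the rows of $Z$, let $X=ZZ^T$, and let $S=VV^T\in\mathcal E$ attain the gap $g(X)$. For each pair $(a,l)$, take the tangent vectors
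$$y_i:=V_{ia}(e_l-Z_{il}z_i),$$
and move row $i$ along the curve $(z_i+ty_i)/|z_i+ty_i|$. At $t=0$, the derivatives of the Gram matrix are
$$\dot X=2\big(V_aZ_l^T-\operatorname{diag}(V_a\circ Z_l)X\big)^\sharp,\qquad\ddot X_{ij}=2\langle y_i,y_j\rangle-(|y_i|^2+|y_j|^2)X_{ij}.$$
Second-order stationarity gives $\langle\nabla f(X),\ddot X\rangle+\nabla^2f(X)[\dot X,\dot X]\ge0$. We sum this inequality over all $(a,l)$.

Since $\sum_{a,l}\langle y_i,y_j\rangle=S_{ij}(r-2+X_{ij}^2)$, we have
$$\sum_{a,l}\ddot X=2(r-1)(S-X)+2(S\circ X\circ X-S),$$
and $S\circ X\circ X\in\mathcal E$. Lemma 7(ii) and (iii), with the triangle inequality, give
$$\sum_{a,l}\nabla^2f(X)[\dot X,\dot X]\le4\big(\pi+\sqrt{2\pi}\big)^2C_f\le128\,C_f .$$
Altogether, $2(r-1)g(X)\le4\bar G+128C_f$. The claim follows from (3). ∎

*Proof of Theorem 6(b).* Let $\mathcal U\subset\mathbb R^r$ consist of the vectors $\pm e_a$ and $(\pm e_a\pm e_b)/\sqrt2$ for $a<b$. The average of $uu^T$ over $\mathcal U$ is $I/r$. Also, a matrix $M$ with $u^TMu=0$ for all $u\in\mathcal U$ is skew-symmetric.

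Index both rows and columns by the pairs $(u,s)\in\mathcal U\times\{\pm1\}$, with the uniform probability measure. Functions on this set split into parts that are even and odd in $s$. For $\kappa\in(\frac{r-1}{r+1},1)$, define a self-adjoint operator $T$ as follows:

- On even functions, $T$ is the orthogonal projection $\Pi$ onto the linear functions of $u$.
- On odd functions, $T=\kappa T_0$, where $T_0\big(s\,y(u)\big):=s\big(\frac{2r}{r-1}\mathbb Ey-y(u)\big)$.

Viewing the factors as vector-valued functions, let $f(UV^T):=-\langle U,TV\rangle$. This is a linear function on $\mathcal B$. The norm of $T$ is $\kappa\frac{r+1}{r-1}>1$, and it is attained at the function $s$. Hence
$$-f(X^*)=G_f=\kappa\,\frac{r+1}{r-1}.$$

Consider the point $U(u,s)=V(u,s)=u$. Since $TU=U$, it is stationary and has value $-1$. The second derivative of the objective along tangent fields $W,W'$ is
$$\|W\|^2+\|W'\|^2-2\langle W,TW'\rangle.\tag{11}$$
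The even and odd parts of a tangent field are again tangent, and (11) splits accordingly.

*Odd fields.* Let $W=s\,y(u)$ with $y(u)\perp u$, and let $\bar y=\mathbb Ey$. By Cauchy-Schwarz,
$$|\bar y|^2=\mathbb E\langle y,(I-uu^T)\bar y\rangle\le\|y\|\,|\bar y|\sqrt{\tfrac{r-1}r}.$$
So $\langle W,T_0W\rangle=\frac{2r}{r-1}|\bar y|^2-\|y\|^2$ lies between $-\|W\|^2$ and $\|W\|^2$. The compression of $T_0$ to the odd tangent fields thus has norm at most one. As $\kappa<1$, the form (11) is positive definite on them.

*Even fields.* Here (11) equals
$$\|\Pi W-\Pi W'\|^2+\|W-\Pi W\|^2+\|W'-\Pi W'\|^2 .$$
It vanishes only if $W=W'=Mu$ for some matrix $M$, and tangency forces $M$ to be skew-symmetric.

The Hessian is therefore positive semidefinite, and its kernel consists exactly of the infinitesimal common rotations of the two factors. The objective is invariant under these rotations, and every nearby point can be rotated into a slice transverse to them, on which the Hessian is positive definite. So $(U,V)$ is a local minimizer. Its error is $G_f-1$, and $(G_f-1)/G_f\to2/(r+1)$ as $\kappa\to1$. ∎
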